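\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Yu}{Y^{\rm unif}}
\newcommand{\Ys}{Y^{\rm surr}}
\newcommand{\Yh}{Y^{\rm HAS'}}

\title{A Short Finite-Time Analysis of\\ Branching Adaptive Surrogate Search Optimization (BASSO)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few random search methods come with a guarantee on how their cost grows with dimension. Maneekul, Zabinsky and Pedrielli gave one for BASSO: under two assumptions it stochastically dominates a hesitant adaptive search, and its expected number of function evaluations has a bound linear in dimension for a fixed lower bound on the bettering probability. We give short, self-contained proofs. Both dominance theorems follow from the monotonicity of one random map. The linear bound follows directly from the fact that the incumbent value crosses each level at most once, with no use of dominance or of the theory of hesitant adaptive search. One of the two conditions on the surrogate is not needed. Examples testing the other hypotheses are included.
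\end{abstract}

\noindent\textbf{Keywords:} Black-box global optimization, Adaptive random search, Stochastic dominance, Coupling, Hitting time

\section{Introduction}\label{sec:intro}

Uniform random sampling can need exponentially many function evaluations, in the dimension, to approach the minimum of a black-box function. Finite-time analysis asks which properties of an adaptive sampling distribution remove this growth.

Pure Adaptive Search (PAS) samples from the improving level set, and its expected number of iterations is at most linear in dimension for Lipschitz functions on convex domains \cite{ZS} and on integer lattices \cite{ZWSB}. Hesitant Adaptive Search (HAS) makes such a move only with some bettering probability, and retains the linear bound when that probability is bounded below \cite{BW,WZK}. Later frameworks, including Annealing Adaptive Search \cite{Shen} and adaptive search with estimation \cite{LZ}, were analyzed in two stages. One first shows that the algorithm stochastically dominates a special HAS, and then quotes the bound for HAS.

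Maneekul, Zabinsky and Pedrielli \cite{MZP} took this route for Branching Adaptive Surrogate Search Optimization (BASSO), which partitions the domain and may use a surrogate model within each subregion. Their Theorem~1 says that BASSO with uniform sampling dominates a special HAS, called HAS$'$. Their Theorem~2 says that BASSO with a surrogate dominates BASSO with uniform sampling. Each is obtained by checking the three conditions of a comparison lemma \cite[Lemma~30]{Shen}. The linear bound, their Corollary~1, then rests on the analysis of HAS in \cite{BW}, and the lattice case on \cite{ZWSB}. We know of no other proof of these results. This leads us to ask, \emph{can the guarantees for BASSO be read directly from its assumptions?}

Our main contribution is a proof of both theorems and of the linear bound, with the same constant, that uses none of these earlier results. For dominance, we write a step with uniform sampling as a non-decreasing random map of the incumbent value. A surrogate step lies below this map and a HAS$'$ step lies above it. The longest step in \cite{MZP}, monotonicity of the surrogate process, disappears, and so does the assumption introduced for it. For the linear bound, we sum the probabilities of crossing a fixed level and then average over the level. This one computation replaces both stages of the usual route, and it covers continuous and finite domains together.

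Our second contribution is to test the hypotheses on small examples. In particular, the lattice bound printed as Corollary~2 of \cite{MZP} lacks a factor involving the bettering probability and is false without it. We prove a corrected version.

Several ingredients are borrowed. The two consequences of Assumption~1 that we use appear in \cite{MZP}. Comparison of processes through their transition laws goes back to Kalmykov \cite{Kalmykov}, and ordering their paths by common uniform variables is classical \cite{OBrien,KKO}; see \cite{BE} for related comparisons of evolutionary algorithms. The logarithmic bound in Theorem~\ref{thm:time} is the one known for PAS and HAS \cite{ZS,BW}, and the volume estimate in Corollary~\ref{cor:lip} is from \cite{ZS}. Our crossing argument is in the spirit of the fitness level method with visit probabilities \cite{DK}, although it computes neither visit probabilities nor waiting times.

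Section~\ref{sec:basso} recalls the algorithm and Section~\ref{sec:analysis} contains all the proofs. The examples, on which the proofs do not depend, are in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

\section{Branching Adaptive Surrogate Search Optimization}\label{sec:basso}

Let $S\subset\mathbb{R}^d$ be compact and $f:S\to\mathbb{R}$, and consider
\begin{equation}\tag{P}\label{eq:P}
\min_{x\in S} f(x).
\end{equation}
Write $y_*=f(x_*)$ for the minimum and $y^*$ for the maximum. The size $v_\sigma$ of a set $\sigma\subseteq S$ is its volume if $S$ is continuous and its cardinality if $S$ is finite, and $v_\sigma(y)$ is the size of $\{x\in\sigma: f(x)\le y\}$. All sets and sampling rules are assumed measurable.

\subsection{BASSO Framework}

On iteration $k$, the domain is partitioned into subregions $\sigma_1,\dots,\sigma_{m_k}$ of positive size. For every parameter $t\in(y_*,y^*]$ there is a probability vector $(\tilde p_1(t),\dots,\tilde p_{m_k}(t))$. We suppress the dependence on $k$. The worst parameter value corresponds to uniform sampling,
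\begin{equation}\label{eq:norm}
\tilde p_i(y^*)=v_{\sigma_i}/v_S .
\end{equation}
In \cite{MZP} this convention is stated within the proof of Theorem~1.

\medskip
\noindent\textbf{Step 0.} Draw $X_0$ uniformly from $S$, and put $Y_0=f(X_0)$ and $k=0$. The initial partition is $\{S\}$ in \cite{MZP}; we allow any.

\noindent\textbf{Step 1.} Select $\sigma_i$ with probability $\tilde p_i(Y_k)$. Draw $X_{k+1}$ from it, uniformly or by means of a surrogate. The new incumbent value is $Y_{k+1}=\min\{Y_k,f(X_{k+1})\}$.

\noindent\textbf{Step 2.} Branch some subregions (possibly none), update the functions $\tilde p_i$, increase $k$ by one, and return to Step~1.
\medskip

An incumbent equal to $y_*$ stays there. As in the transition probabilities of \cite{MZP}, one iteration is one function evaluation. We write $\Yu_k$ and $\Ys_k$ for the incumbents under uniform and surrogate sampling.

The analysis in \cite{MZP} treats the subregions and the functions $\tilde p_i$ of each iteration as \emph{given}, that is, non-random. We also allow them to depend on the past $\mathcal F_k$. As in \cite{MZP}, algorithms under comparison share the subregions and the functions $\tilde p_i$, and each evaluates these at its own incumbent. If they depend on the past, one BASSO run supplies them to the others.

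\subsection{Range Distributions}

Define
\[
\rho(y)=\frac{v_S(y)}{v_S},\qquad
F_t(y)=\sum_{i=1}^{m_k}\tilde p_i(t)\,\frac{v_{\sigma_i}(y)}{v_{\sigma_i}} .
\]
These are the distribution functions of $f(X)$ when $X$ is uniform on $S$, and when $X$ is uniform on a subregion selected with parameter $t$. By \eqref{eq:norm}, $F_{y^*}=\rho$.

For a distribution function $G$, let $G(z-)$ be its left limit at $z$, and let $G^{-1}(u)=\min\{y:G(y)\ge u\}$ for $0<u<1$. Since $G^{-1}(u)\le y$ exactly when $u\le G(y)$, the value $G^{-1}(U)$ has distribution function $G$ for uniform $U$, and a larger $G$ has a smaller inverse.

\section{Analysis}\label{sec:analysis}

Theorems~\ref{thm:unif} and~\ref{thm:surr} and the two corollaries are numbered as in \cite{MZP}. The corollaries follow from Theorem~\ref{thm:time}, whose proof is independent of the first two theorems. Throughout, the domain of \eqref{eq:P} may be continuous or finite.

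The algorithm HAS$'$ starts from a uniform point of $S$. From incumbent $z$, it moves to a uniform point of $\{f\le z\}$ with the \emph{bettering probability} $b(z)=F_z(z)$, and otherwise stays. It thus has the transition law used in \cite{MZP}: on the event $\Yh_k=z$,
\begin{equation}\label{eq:has}
P(\Yh_{k+1}\le y\mid\mathcal F_k)=F_z(z)\,\frac{\rho(y)}{\rho(z)}\qquad\text{for } y<z .
\end{equation}

\medskip
\noindent\textbf{Assumption 1: Adaptive subregion probabilities.}
On every iteration, and for $y_*<y\le s\le y^*$, the ratio $F_t(y)/F_t(s)$ is defined and is non-increasing in $t\in(y_*,y^*]$.
\medskip

This is Assumption~1 of \cite{MZP} in our notation. Taking $s=y^*$ gives \eqref{eq:mono} below, and comparing the parameters $t$ and $y^*$ gives \eqref{eq:ratio}:
\begin{align}
F_t(y)&\ge F_{t'}(y)\ge\rho(y) &&\text{for } t\le t', \label{eq:mono}\\
F_t(y)&\ge F_t(s)\,\frac{\rho(y)}{\rho(s)} &&\text{for } y\le s. \label{eq:ratio}
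\end{align}
Both extend to $y=y_*$ by right continuity, and are trivial for $y<y_*$.

\begin{theorem}\label{thm:unif}
Under Assumption~1, BASSO with uniform sampling and HAS$\,'$ can be run together so that $\Yu_k\le\Yh_k$ for all $k$. In particular, for given subregions,
\[
P(\Yu_k\le y)\ge P(\Yh_k\le y)\qquad\text{for all $k$ and $y$.}
\]
\end{theorem}

\begin{proof}
Start the algorithms at the same uniform point. On iteration $k$, draw a fresh uniform $U_k\in(0,1)$. Let each algorithm take $G^{-1}(U_k)$ as its next incumbent, where $G$ is the distribution function of that incumbent given the past. Any other data of the iteration are then drawn conditionally on this value, so each algorithm keeps its transition law.

From incumbent $z$, BASSO with uniform sampling moves to
\[
\varphi_k(z)=\min\{z,\,F_z^{-1}(U_k)\},\qquad \varphi_k(y_*)=y_* .
\]
By \eqref{eq:mono}, $\varphi_k$ is non-decreasing. By \eqref{eq:has} and \eqref{eq:ratio} with $t=s=z$, HAS$'$ moves from $z$ to a value at least $\varphi_k(z)$. So $\Yu_k\le\Yh_k$ implies
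\[
\Yu_{k+1}=\varphi_k(\Yu_k)\le\varphi_k(\Yh_k)\le\Yh_{k+1}. \qedhere
\]
\end{proof}

The same map handles the surrogate, provided that it does no worse than uniform sampling.

\medskip
\noindent\textbf{Assumption 2: Sampling within a subregion.}
For every $k$, every subregion that can be selected, and $y_*<y\le y^*$,
\[
P(\Ys_{k+1}\le y\mid\mathcal F_k,\ X_{k+1}\in\sigma_i)\ge v_{\sigma_i}(y)/v_{\sigma_i}.
\]

Averaging over the selected subregion, and using right continuity at $y_*$, we find that both versions of BASSO satisfy
\begin{equation}\label{eq:step}
P(Y_{k+1}\le y\mid\mathcal F_k)\ge F_{Y_k}(y)\qquad\text{for } y_*\le y<Y_k .
\end{equation}

Our assumption is the first part of Assumption~2 in \cite{MZP}; the second part is not needed. That paper conditions on $Y_k$ in place of $\mathcal F_k$, which for given subregions serves equally well. Indeed, the Markov chain with the same initial law and one-step transition probabilities then satisfies \eqref{eq:step} and has the same distribution at each time. These distributions determine the probabilities and expectations bounded below.

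\begin{theorem}\label{thm:surr}
Under Assumptions~1 and~2, the two versions of BASSO can be run together so that $\Ys_k\le\Yu_k$ for all $k$. In particular, for given subregions,
\[
P(\Ys_k\le y)\ge P(\Yu_k\le y)\qquad\text{for all $k$ and $y$.}
\]
\end{theorem}

\begin{proof}
Use the preceding construction. By \eqref{eq:step}, the surrogate version moves from $z$ to a value at most $\varphi_k(z)$. So $\Ys_k\le\Yu_k$ implies
\[
\Ys_{k+1}\le\varphi_k(\Ys_k)\le\varphi_k(\Yu_k)=\Yu_{k+1}. \qedhere
\]
\end{proof}

Lowering the bettering probability of HAS$'$ preserves these inequalities. Hence a BASSO run that branches on its own observations also dominates HAS$'$ with any fixed bettering probability that never exceeds $b$.

We turn to the number of function evaluations needed to reach a target value $a$,
\[
N(a)=1+\sum_{k\ge0}\one\{Y_k>a\}.
\]
We call $B>0$ a \emph{bettering bound above $a$} if $F_z(z-)\ge B$ for $a<z\le y^*$ on every iteration. The hypothesis in \cite{MZP} is that $b(z)=F_z(z)\ge B$ for these $z$. This is the same condition when every set $\{f=z\}$ has size zero. With the initial partition $\{S\}$ of \cite{MZP}, it implies ours for every $f$: iteration $0$ has $b=\rho$, so $B\le\rho(a)$ by right continuity, while $\rho(a)\le F_z(z-)$ by \eqref{eq:mono}. The hypothesis of \cite{MZP} is therefore covered.

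\begin{theorem}\label{thm:time}
Let Assumptions~1 and~2 hold, let $\rho(a)>0$, and let $B$ be a bettering bound above $a$. Then both versions of BASSO satisfy
\[
\E[N(a)]\le 1+\frac1B\ln\frac1{\rho(a)} .
\]
\end{theorem}

\begin{proof}
Fix a level $y\ge a$. For $y<z\le y^*$, taking $t=z$ and $s\uparrow z$ in \eqref{eq:ratio} gives $F_z(y)\ge B\rho(y)/\rho(z-)$. The incumbent crosses $y$ at most once, so by \eqref{eq:step},
\[
1\ \ge\ P(Y_0\le y)+\sum_{k\ge0}P(Y_{k+1}\le y<Y_k)
\ \ge\ \rho(y)\left(1+B\sum_{k\ge0}\E\left[\frac{\one\{y<Y_k\}}{\rho(Y_k-)}\right]\right),
\]
where $0/0$ is read as $0$. Divide by $\rho(y)$, substitute $y=\max\{a,\rho^{-1}(u)\}$, and integrate over $u\in(0,1)$. The set of $u$ for which $y<Y_k$ has length $\rho(Y_k-)$ if $Y_k>a$ and is empty otherwise, so the denominators cancel. All terms are non-negative and $\rho(y)\ge\max\{\rho(a),u\}$, so
\[
1+B\sum_{k\ge0}P(Y_k>a)\ \le\ \int_0^1\frac{du}{\max\{\rho(a),u\}}\ =\ 1+\ln\frac1{\rho(a)} .
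\]
The sum on the left equals $\E[N(a)]-1$.
\end{proof}

It remains only to estimate the size of the target set.

\begin{corollary}\label{cor:lip}
Let $S$ be a $d$-dimensional convex set of diameter at most $D$, let $f$ have Lipschitz constant at most $L$, and let $0<\epsilon\le LD$. If Assumptions~1 and~2 hold and $B$ is a bettering bound above $y_*+\epsilon$, then both versions of BASSO satisfy
\[
\E[N(y_*+\epsilon)]\le 1+\frac dB\,\ln\frac{LD}{\epsilon}.
\]
\end{corollary}

\begin{proof}
Put $\lambda=\epsilon/(LD)$. The set $x_*+\lambda(S-x_*)$ lies in $S$ and has volume $\lambda^d v_S$, and on it $f\le y_*+L\lambda D=y_*+\epsilon$. Thus $\rho(y_*+\epsilon)\ge\lambda^d$, and Theorem~\ref{thm:time} applies.
\end{proof}

For $\epsilon>LD$, the first evaluation already meets the target.

\begin{corollary}\label{cor:lattice}
Let $S=\{1,\dots,K\}^d$. If Assumptions~1 and~2 hold and $B$ is a bettering bound above $y_*$, then both versions of BASSO satisfy
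\[
\E[N(y_*)]\le 1+\frac dB\,\ln K .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:time} with $\rho(y_*)\ge K^{-d}$.
\end{proof}

These bounds are linear in $d$ only when $B$ does not shrink with $d$, and we saw that starting from $\{S\}$ forces $B\le\rho(a)$. A warm-up period can be allowed for. If the bettering bound holds only from iteration $k_0$ on, we discard the terms with $k<k_0$ in the proof of Theorem~\ref{thm:time}, and each bound increases by $k_0$.

\section{Examples}\label{sec:examples}

\subsection{Testing the Subregion Probabilities}

\emph{Convention \eqref{eq:norm} is needed.} Take $f(x)=x$ on $[0,1]$ and start from $\{S\}$, so that $\Yu_1$ and $\Yh_1$ have the same law. On iteration $1$, select the lower and upper halves with probabilities $1/4$ and $3/4$ for all $t$. Assumption~1 holds with equality. From $z>1/2$, BASSO reaches $[0,1/2]$ with probability $1/4$, and HAS$'$ does so with probability $(3z-1)/(4z)>1/4$. So dominance fails at $k=2$.

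\emph{The subregions in Theorem~\ref{thm:surr} must be shared.} Take $f(x)=x$ on $\{1,2,3,4\}$ and start from $\{S\}$. Let the surrogate sample uniformly, except that on iteration $0$ it replaces a draw of $3$ by $2$. On iteration $1$, let a run with $Y_1=3$ split off $\{1\}$ and select it with probability one for $t<4$. Let any other run select subregions in proportion to size. Each run satisfies both assumptions. However, $P(Y_2>1)=\frac34P(Y_1\in\{2,4\})$ equals $\frac34\cdot\frac6{16}$ with uniform sampling and $\frac34\cdot\frac8{16}$ with the surrogate.

\subsection{Testing Monotonicity of the Surrogate}

The proof of Theorem~2 in \cite{MZP} asserts that $P(\Ys_{k+1}\le y\mid\Ys_k=z)$ is non-increasing in $z$. This can fail. Take $f(x)=|x|$ on $[-1,1]$, with subregions $[-1,0)$ and $[0,1]$, and select the second with probability $t/2$. Then $F_t=\rho$ for all $t$. Let the surrogate sample uniformly on the first subregion and return $0$ on the second. It does no worse than uniform sampling and ignores the incumbent, so both parts of Assumption~2 in \cite{MZP} hold. Yet for $0<y<z$ the probability in question is $y+(1-y)z/2$, which increases with $z$. The theorem is still true, since our proof needs monotonicity only for uniform sampling.

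\subsection{Testing the Bettering Bound}

\emph{The lattice bound must depend on $B$.} Corollary~2 of \cite{MZP} reads $\E[N(y_*)]<2+d\ln K$, which follows from Corollary~\ref{cor:lattice} when $B=1$. For a counterexample in general, let $f$ have a unique minimizer and use uniform sampling with $\tilde p_i(t)=v_{\sigma_i}/v_S$ for all $t$. All hypotheses hold with $B=K^{-d}$. The samples are independent and uniform, so $\E[N(y_*)]=K^d$.

\emph{For general initial partitions, the bound must concern strict improvement.} Take $f(x)=\min\{\|x\|,1/2\}$ on the unit ball and $\epsilon=1/4$. On every iteration use the subregion $\{\|x\|\le1/4\}$ and its complement, and select the former with probability one for $t<1/2$. Assumption~1 holds because $F_t/\rho$ is non-increasing on $(0,1/2]$, and $b(z)=1$ for all $z>1/4$. But the samples are uniform on $S$ until one has norm below $1/2$, so $\E[N(1/4)]\ge2^d$.

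\section{Conclusion}\label{sec:conclusion}

The finite-time guarantees for BASSO rest on two inequalities. Inequality \eqref{eq:mono} makes the uniform step a monotone map, which keeps the three algorithms in order. Inequality \eqref{eq:ratio} bounds the probability of crossing a level, and averaging over levels turns it into the bound on function evaluations. The surrogate need only match uniform sampling on each subregion. Our analysis leaves open the practical problem raised in \cite{MZP}, of choosing subregion probabilities from observed data so that the hypotheses hold in high dimensions.

\end{document}
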